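# Level-adaptive validity at a fixed retention: minimax rates for calibrating the issued probability

Claude

*Autonomous unpublished manuscript*

## Abstract

Level-adaptive conformal prediction (Cherian, Gibbs and Candès, 2024) filters the response of a large language model and issues a probability that the remaining text is factual. This probability is calibrated against a class of test functions, on average over the calibration data, but the number of retained claims is not guaranteed. We fix the filter, so that the retention target holds on every prompt, and find the smallest worst-case calibration error in the same marginal sense. All rates are sharp up to logarithmic factors.

With $n$ annotated examples and the least favorable choice of $2\le d\le n$ prompt features, the rate is $(d/n)^{1/2}$ for a fixed grid of bins on the issued probability, $(d/n)^{2/3}$ for all 1-Lipschitz functions of it, and $d/n$ for polynomials of fixed positive degree. For polynomial tests we determine the rate for every bounded class of groups or weights that contains the constant function, whether or not it is finite dimensional. The upper bounds use a bias-corrected forecaster that needs only exchangeability but is not computationally efficient.

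## 1 Introduction

A long answer from a language model usually mixes true and false statements. Conformal factuality [20] deletes low-scoring claims until the rest are correct with a prescribed probability. When the claim scores are weak, little of the answer survives.

Cherian, Gibbs and Candès [5] respond by letting the probability vary with the prompt. They fit a level function on one fold of the data, aiming to retain about 70% of the claims. On a second fold they calibrate the filtering cutoff, so that the issued probability is exactly valid over a linear class of tests. The retention target is only approximate, because the cutoff has to absorb any error in the fitted level.

The issued number is meaningful only if the tests depend on it. The main choice in [5] crosses groups of prompts with bins of the issued probability. That paper mentions low-degree multicalibration [15] as a cheaper option, and its Appendix B.2 leaves open how the complexity of the class trades off against calibration and efficiency.

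We answer a minimax version of this question. We hold efficiency fixed by prescribing the filter, and ask how small the calibration error can be.

### 1.1 Summary of contributions

Let $X_{n+1}$ be the features of a test prompt and response, let $Y_{n+1}\in\{0,1\}$ indicate that the filtered response is factual, and let $\hat p$ be the issued probability. We study

$$
\operatorname{Err}(\hat p;\mathcal F)=\sup_{f\in\mathcal F}\Big|\,\mathbb E\big[f(X_{n+1},\hat p)\,(Y_{n+1}-\hat p)\big]\Big|. \tag{1}
$$

As in [5], the expectation covers both the calibration data and the test point.

Our first result concerns the tests $g(x)p^j$, where $0\le j\le k$, $k\ge1$ is fixed, and $g$ ranges over any class $\mathcal G$ bounded by one and containing the constant $1$. **Theorem 1 gives the minimax error for every such class**, up to a factor of order $\log^3 n$. It is $n^{-2/3}$ for all intervals of a scalar feature, and $n^{-(D+1)/(2D+1)}$ for all halfspaces in $\mathbb R^D$. For the worst family of $M$ overlapping groups, with $M$ at most polynomial in $n$, it is $\min\{M/n,\,n^{-1/2}\}$.

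Our second result shows that **the way the tests depend on the level changes the exponent**. Suppose that $|f|\le1$ and that each $f(\cdot,p)$ lies in a space $V$ of dimension $d$, where $2\le d\le n$. Theorems 2 and 3 give the following rates for the worst $V$, up to logarithms.

| Dependence of the tests on $p$ | Minimax error |
|---|---|
| Constant on each of a fixed even number of equal bins | $(d/n)^{1/2}$ |
| Arbitrary 1-Lipschitz | $(d/n)^{2/3}$ |
| Polynomial of degree at most $k$, for fixed $k\ge1$ | $d/n$ |

These bounds locate the room for improvement in [5]. With $d$ disjoint topics, any method that meets the binned guarantee exactly must, in the worst case, depart from the target filter with probability of order at least $\sqrt{d/n}$. The same holds without bins if the level is fitted on one fold and validity holds given that fold (Corollary 4). With polynomial tests, one can instead keep the filter on every prompt, at a calibration error of about $d/n$.

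Section 2 sets up the problem and reviews earlier work. Section 3 states the results and describes the forecaster, Section 4 works out examples, and Section 5 lists limitations. Proofs are in the appendices.

## 2 Background and related work

### 2.1 Level-adaptive conformal prediction

Building on [13], the method of [5] takes a level function $\alpha(\cdot)$ and a finite-dimensional linear class, and chooses a cutoff by augmented quantile regression. Let $\tilde Y_{n+1}$ indicate that the resulting output is factual. The guarantee stated in Section 3.2 of [5] is

$$
\mathbb E\big[f(X_{n+1})\,\{\tilde Y_{n+1}-(1-\alpha(X_{n+1}))\}\big]=0
$$

for each $f$ in the class. The class may be built from $\alpha(\cdot)$. Thus (1) vanishes, with $\hat p=1-\alpha(X_{n+1})$ and with $\tilde Y$ in place of $Y$. Exactness is obtained by changing the output.

### 2.2 Calibration at a fixed retention

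Fix a filter, such as the rule that keeps the highest-scoring 70% of the claims, and let $Y_i$ indicate that the $i$th filtered response is factual. A *forecaster* is a possibly randomized map from $(X_i,Y_i)_{i\le n}$ and $X_{n+1}$ to $\hat p\in[0,1]$. A *test* is a function $f:\mathcal X\times[0,1]\to[-1,1]$. Define

$$
\Delta_n(\mathcal F)=\inf_{\hat p}\ \sup_P\ \operatorname{Err}(\hat p;\mathcal F),
$$

where the data are i.i.d. from an arbitrary law $P$ on $\mathcal X\times\{0,1\}$. Our upper bounds also hold for exchangeable data.

Access to claim-level annotations does not evade our lower bounds, since the annotated response may be a function of $(X,Y)$. In particular, if the claims in a response are true together or false together, the lower bounds apply to every method that never returns an empty response.

Write $K(\mathcal F)$ for the convex hull of $\mathcal F\cup-\mathcal F$. Replacing $\mathcal F$ by $K(\mathcal F)$ leaves (1) unchanged. Throughout, $n\ge3$, and $C$ is a universal constant that may change between lines. To allow measurable choices of nets and maximizers, we assume that each class has a countable subclass that is sequentially dense for pointwise convergence. This holds in all our examples.

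### 2.3 Related work

Multicalibration [16] measures error conditionally on the training sample. Gopalan et al. [15] introduced its low-degree and smooth versions. Recent work gives sharp sample complexities for full multicalibration [6] and calibrated multiaccuracy [14, 18]. Sample-conditional limits for conformal coverage appear in [4, 7]. Conditional errors are of order at least $n^{-1/2}$ even for the constant test, so averaging these bounds cannot give the faster rates above.

Venn predictors [26, 23] have exact marginal guarantees, but return a set of probabilities rather than one number. Backward conformal prediction [9] fixes the size of the prediction set and adapts the level. It gives an overall coverage bound and estimates that bound at rate $n^{-1/2}$. Qiao and Zheng [21] beat the square-root rate for the smooth calibration error of a sequence of forecasts of fair coin flips, without covariates. We know of no earlier minimax rates for (1) with tests that depend on both the prompt and the issued probability.

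Our proofs use several established ideas. The pilot forecast is defensive forecasting [27], and its multiscale analysis is in the style of online nonparametric regression [22, 8]. The correction resembles a one-step or targeted update [24]. The lower bounds use Assouad's random signs [10]. The monotone instance in Theorem 3, and the use of calibration to force small squared error, follow [14, 6, 18].

## 3 Main results

### 3.1 Polynomial tests over arbitrary groups

For a class $\mathcal G$ of functions $\mathcal X\to[-1,1]$, define

$$
\kappa_m=\sup_{x_1,\dots,x_m}\ \inf_{\|a\|_1=1}\ \sup_{g\in\mathcal G}\Big|\sum_{j=1}^m a_jg(x_j)\Big|,
\qquad
\rho_n(\mathcal G)=\max_{1\le m\le n}\min\Big\{\frac mn,\ \kappa_m\sqrt{\frac mn}\Big\}.
$$

By convex duality, $\kappa_m$ is the supremum of the margins at which $K(\mathcal G)$ realizes all sign patterns on some $m$ points.

**Theorem 1.** *Let $\mathcal G$ be a class of functions $\mathcal X\to[-1,1]$ with $1\in\mathcal G$. For $k\ge1$, let $\mathcal F_k=\{g(x)p^j:g\in\mathcal G,\ 0\le j\le k\}$. Then*

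$$
\frac{\rho_n(\mathcal G)}{192}\ \le\ \Delta_n(\mathcal F_k)\ \le\ Ck^2\rho_n(\mathcal G)\log^3n .
$$

The two terms in $\rho_n$ describe a dilemma. Suppose that factuality rates vary by about $\sqrt{m/n}$ across $m$ prompts. A forecaster that ignores this variation fails a group test by about $\kappa_m\sqrt{m/n}$. One that follows it mostly follows noise, and fails the test $p-\frac12$ by about $m/n$.

A small error also makes the forecast accurate. Expanding the square gives, for every $g\in K(\mathcal G)$,

$$
\mathbb E(Y_{n+1}-\hat p)^2\le \mathbb E(Y_{n+1}-g(X_{n+1}))^2+4\operatorname{Err}(\hat p;\mathcal F_1).
$$

Including a previously fitted probability model in $\mathcal G$ therefore preserves its Brier score, up to this error.

### 3.2 Dependence on the level

Let $w_L(p)$ be $L(p-\frac12)$ clipped to $[-1,1]$. Let $w_\infty(p)$ be the sign of $p-\frac12$, with either sign at $\frac12$. By *$d$ topics* we mean a partition of $\mathcal X$ into $d$ nonempty sets.

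**Theorem 2.** *Let $L\in[1,\infty]$ and $d\ge1$.*

*(a) Suppose that the tests in $\mathcal F$ span a space of dimension at most $d$ and are $L$-Lipschitz in $p$, with no continuity required if $L=\infty$. Then*

$$
\Delta_n(\mathcal F)\le C\min\Big\{\frac{Ld\log^2n}{n},\ \sqrt{\frac{d\log n}{n}}\Big\}.
$$

*(b) Fix $d\le n$ topics. If $\mathcal F$ contains $w_L$ and every function of $x$ that equals $+1$ or $-1$ on each topic, then*

$$
\Delta_n(\mathcal F)\ge\frac1{1024}\min\Big\{\frac{Ld}{n},\ \sqrt{\frac dn}\Big\}.
$$

The tests in (b) span at most $d+1$ dimensions, so the two parts match up to logarithms. The case $L=\infty$ gives the first row of the table in Section 1.1. For the last row, Markov's polynomial inequality allows $L=2k^2$ in (a), with dimension $(k+1)d$. Part (b) applies because $w_2(p)=2p-1$.

For the middle row, let $\mathcal F_{\rm Lip}(V)$ consist of all tests that are 1-Lipschitz in $p$ and have $f(\cdot,p)\in V$ for every $p$.

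**Theorem 3.** *For every space $V$ of bounded functions with dimension $d\ge1$,*

$$
\Delta_n(\mathcal F_{\rm Lip}(V))\le C(d/n)^{2/3}\log^2n .
$$

*Conversely, let $\mathcal X=\{1,\dots,D\}\times[0,1]$ with $D\le n$. Let $V$ be the $2D$-dimensional space of functions of $(i,z)$ that are affine in $z$ for each $i$. Then $\Delta_n(\mathcal F_{\rm Lip}(V))\ge (D/n)^{2/3}/512$.*

The lower bounds also constrain methods that obtain exactness by changing the output. Let $\tilde Y$ indicate factuality of the actual output, and let $n$ count the annotated examples in all folds.

**Corollary 4.** *Fix $d\le n$ topics, and consider annotated responses that are determined by $(X,Y)$. Suppose that a method satisfies one of the following under every law of $(X,Y)$.*

*(i) For a fixed partition of $[0,1]$ into intervals with $\frac12$ as an endpoint, every bin $I$ and topic $G$ satisfy*
$$\mathbb E[\mathbf 1\{X_{n+1}\in G,\ \hat p\in I\}(\tilde Y_{n+1}-\hat p)]=0.$$

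*(ii) It issues $q(X_{n+1})$ for a function $q$ fitted on a first fold, and every topic $G$ satisfies*
$$\mathbb E[\mathbf 1\{X_{n+1}\in G\}(\tilde Y_{n+1}-q(X_{n+1}))\mid q]=0.$$

*Then, under some law, its output differs from that of the fixed filter with probability at least $\sqrt{d/n}/1024$.*

### 3.3 A bias-corrected forecaster

The fast upper bounds all come from one result. For $S\subseteq\mathcal X$, count the sets of diameter at most $\gamma$ needed to cover $K(\mathcal F)$, in the supremum norm on $S\times[0,1]$. Let $H_n(\mathcal F,\gamma)$ be the supremum of the logarithm of this number over all $S$ with $|S|\le n+1$.

**Theorem 5.** *Let the tests in $\mathcal F$ be 1-Lipschitz in $p$. Suppose that $\lambda\ge(\log n)/n$ and*

$$
H_n(\mathcal F,\gamma)\le n\lambda\,(1+\lambda/\gamma^2)\qquad\text{for all }\gamma\ge\lambda. \tag{2}
$$

*Then some forecaster satisfies $\operatorname{Err}(\hat p;\mathcal F)\le C\lambda\log n$ for all exchangeable data.*

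To build the forecaster, set $T=\lfloor(n+1)/3\rfloor$ and form a $3\times T$ array. Put the test point in row 3, in a uniformly random column $\tau$. Fill the other positions with calibration points in their given order. Let $S$ be the set of covariates in the array, and let $K$ be the uniform closure of $K(\mathcal F)$ on $S\times[0,1]$. This set is convex and symmetric, and it is compact by the Arzelà–Ascoli theorem.

**Step 1: a pilot forecast.** Run the betting procedure of Appendix A along row 1. It produces functions $q_t:S\to[0,1]$, where $q_t$ uses only $S$ and the first $t-1$ entries of that row. To each entry $(x,y)$ of column $t$, attach

$$
p=q_t(x),\qquad r=y-p,\qquad v=p(1-p).
$$

Write $\langle\cdot\rangle_i$ for the average over row $i$, with functions evaluated at $(x,p)$.

**Step 2: a correction.** Compute

$$
\hat g\in\operatorname*{argmax}_{g\in K}\ \Big\{\langle gr\rangle_2-\tfrac12\langle vg^2\rangle_3\Big\}, \tag{3}
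$$

and issue $\hat p=p+v\,\hat g(x,p)$ at the test point. This number lies in $[0,1]$ because $|\hat g|\le1$. No label from row 3 is used.

Row 2 supplies an unbiased copy of the pilot's error on row 3. The correction cancels that error in expectation, and has root mean square about $\sqrt\lambda$. The difficulty is that moving the forecast also moves the test. The resulting term involves $\mathbb E[Y\mid X]$, which cannot be estimated without assumptions. We handle it by calibrating the pilot in advance against every change in a test that Step 2 could cause. All remaining terms are then quadratic in the correction. This argument fails for bins, where an arbitrarily small move can change a test by a constant.

## 4 Examples

### 4.1 Intervals of a scalar feature

Let $\mathcal G$ contain the indicators of all intervals in $\mathbb R$. The feature might be the popularity of a biography's subject. Alternating coefficients $\pm1/m$ give $\kappa_m\le1/m$, and intervals containing one point give equality. Hence $\rho_n\asymp n^{-2/3}$.

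### 4.2 Overlapping groups

Let $\mathcal G$ consist of $M$ group indicators, including the constant. Linear dependence gives $\kappa_m=0$ for $m>M$, and random signs give $\kappa_m\le\sqrt{2\log(2M)/m}$. Therefore

$$
\rho_n\le\min\big\{M/n,\ \sqrt{2\log(2M)/n}\big\}.
$$

Now let $M$ be a power of two, and take the groups marked by the positive entries in the rows of the Sylvester–Hadamard matrix. For each power of two $m\le M$, its leading block $A$ satisfies $\|Aa\|_\infty\ge\|a\|_2\ge\|a\|_1/\sqrt m$. Each row equals $2g-1$ for some $g\in\mathcal G$, so $\kappa_m\ge1/(3\sqrt m)$. Thus $\rho_n\ge\frac13\min\{M/n,n^{-1/2}\}$. The rate changes form near $M=\sqrt n$, as it does in convex aggregation [25].

### 4.3 Halfspaces of an embedding

Let $\mathcal G$ contain the constant and the indicators of all open halfspaces in $\mathbb R^D$, for fixed $D\ge2$. We use two published results.

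- Any $m$ points have a $\pm1$ coloring whose sum over every halfspace is $O(m^{1/2-1/(2D)})$ [19].
- Suppose that weights $a_j$ sum to zero and sit on points whose ratio of smallest to largest distance is $\delta$. Then some open halfspace has absolute weight at least $c_D\sqrt\delta\,\|a\|_2$ [1].

The first gives $\kappa_m\lesssim m^{-1/2-1/(2D)}$. For the reverse bound, use $m+1$ grid points, so that $\delta\gtrsim m^{-1/D}$, and put weight $-\sum_{j\le m}a_j$ on the extra point. This at most doubles the supremum over $\mathcal G$, so the second result gives $\kappa_m\gtrsim m^{-1/2-1/(2D)}$. Consequently $\rho_n\asymp n^{-(D+1)/(2D+1)}$.

## 5 Limitations

Our guarantees average over the calibration sample, and they do not make the error conditional on that sample smaller than $n^{-1/2}$. They are additive, so a guarantee conditional on a group must be divided by its probability. The forecaster enumerates nets that can be exponentially large, and its constants are not practical. Our bounds differ by logarithmic factors, and in Theorem 1 also by $k^2$. The characterization for every class covers polynomial tests only. For bins and Lipschitz tests, we match the bounds for the worst feature space of each dimension.

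## A Details of the forecaster

By exchangeability, the array has the same law for every value of $\tau$. It is therefore exchangeable and independent of $\tau$. Note also that $T\ge n/4$.

### A.1 The pilot forecast

Let $\mathcal B$ be a finite family of functions $b:S\times[0,1]\to[-\frac1{40},\frac1{40}]$, each continuous in $p$. Give them positive weights $\pi_b$ with sum at most one. The family and weights may depend on $S$, but on nothing else in the array.

Put $\tilde b=b+10(1-2p)b^2$. With $(x_s,p_s,y_s)$ denoting the entries of row 1, define

$$
\omega_{b,t}=\pi_b\prod_{s<t}\big[1+\tilde b(x_s,p_s)(y_s-p_s)\big],
\qquad
G_t(x,p)=\sum_{b\in\mathcal B}\omega_{b,t}\,\tilde b(x,p).
$$

Let $q_t(x)$ be the smallest zero of $G_t(x,\cdot)$. If there is no zero, set $q_t(x)=1$ when $G_t(x,\cdot)$ is positive, and $q_t(x)=0$ when it is negative.

**Lemma A.1.** *With probability at least $1-2/n$, for all $b\in\mathcal B$ and $i\in\{2,3\}$,*

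$$
\langle br\rangle_i\le11\langle vb^2\rangle_3+\frac{\log(n/\pi_b^2)}{T}.
$$

*Proof.* We use a permutation form of symmetrization, as in [17]. Permuting each column independently and uniformly preserves the law of the array and the set $S$. We may therefore fix the array and treat these permutations as the only randomness.

The choice of $q_t$ ensures that $G_t(x,q_t(x))(y-q_t(x))\le0$ for both values of $y$. Thus $\sum_b\omega_{b,t}$ is nonincreasing in $t$. Its terms are positive, so $\omega_{b,T+1}\le1$ for every $b$.

Fix $b$. For the entry in row $i$ of a given column, write $a_i=br$ and $c_i=vb^2$. Binary labels satisfy $(1-2p)r=r^2-v$. In row 1, therefore,

$$
u:=\tilde b\,r=a_1+10(a_1^2-c_1),\qquad |u|\le\tfrac54|a_1|.
$$

Hence $\log(1+u)\ge u-u^2\ge a_1+8a_1^2-10c_1$. Summing over columns gives

$$
\sum_{t=1}^T(a_1+8a_1^2-10c_1)\le\log(1/\pi_b). \tag{4}
$$

Now fix $i\in\{2,3\}$ and define, in column $t$,

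$$
W_t=a_i-(a_1+8a_1^2-10c_1)-11c_3 .
$$

Condition on the permutations of the earlier columns. This fixes $q_t$, and hence the values of $(a,c)$ at the three points of column $t$. Let $\overline{a^2}$ and $\bar c$ be the averages of $a^2$ and $c$ over those points. Each row receives a uniformly chosen point, so

$$
\mathbb E W_t=-8\overline{a^2}-\bar c .
$$

Since $|a|\le1/40$ and $0\le c\le1/6400$,

$$
|W_t|\le|a_i|+\tfrac65|a_1|+(10c_1+11c_3)\le1 .
$$

It follows that

$$
\mathbb E W_t^2\le3\Big(1+\frac{36}{25}\Big)\overline{a^2}+\frac{3\cdot21^2}{6400}\,\bar c\le8\overline{a^2}+\bar c .
$$

The inequality $e^w\le1+w+w^2$ for $|w|\le1$ now shows that the conditional mean of $e^{W_t}$ is at most one. Thus $\mathbb E\exp(\sum_tW_t)\le1$.

By Markov's inequality, $\sum_tW_t\le\log(n/\pi_b)$ except with probability $\pi_b/n$. Add (4), divide by $T$, and take a union bound over $b$ and $i$. ∎

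### A.2 Choice of the bets

Assume the hypotheses of Theorem 5. We may take $\lambda\le1$, since (1) is always at most one. For $f,g\in K$, define

$$
h_{f,g}(x,p)=f\big(x,\ p+p(1-p)g(x,p)\big)-f(x,p),
$$

and let $\mathcal H=K\cup\{h_{f,g}:f,g\in K\}$. These functions are continuous in $p$ and bounded by one. The Lipschitz assumption gives

$$
|h_{f,g}|\le v|g|,\qquad
\|h_{f,g}-h_{f',g'}\|_\infty\le2\|f-f'\|_\infty+\tfrac14\|g-g'\|_\infty . \tag{5}
$$

**Lemma A.2.** *The family $\mathcal B$ and its weights can be chosen so that, with $\Lambda=C\lambda\log n$ and probability at least $1-2/n$,*

$$
\langle hr\rangle_i\le\tfrac12\langle vh^2\rangle_3+\Lambda
\qquad\text{for all }h\in\mathcal H,\ i\in\{2,3\}. \tag{6}
$$

*Proof.* Put $\gamma_j=2^{-j}\sqrt\lambda$, and let $J$ be the largest index with $\gamma_J\ge\lambda$. Then $\gamma_J<2\lambda$ and $J\le\log n$.

By (2), for $0\le j\le J$ the set $K$ has a $\gamma_j$-net of log-cardinality at most $2n\lambda4^j$. By (5) and $n\lambda\ge1$, the class $\mathcal H$ has a $3\gamma_j$-net $\mathcal H_j\subseteq\mathcal H$ with $\log|\mathcal H_j|\le5n\lambda4^j$. Let $h_j$ be a nearest member of $\mathcal H_j$ to $h$. Take $\mathcal B$ to be the disjoint union of

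$$
\mathcal B_0=\Big\{\frac{h_0}{44}:h\in\mathcal H\Big\},\qquad
\mathcal B_j=\Big\{\frac{4^j(h_j-h_{j-1})}{360}:h\in\mathcal H\Big\}\quad(1\le j\le J).
$$

We have $\|h_j-h_{j-1}\|_\infty\le9\gamma_j$ and $4^j\gamma_j=\lambda/\gamma_j\le1$. All these functions are therefore bounded by $1/40$.

Give each member of $\mathcal B_j$ weight $1/(n|\mathcal B_j|)$. The weights sum to $(J+1)/n\le1$. Since $\log|\mathcal B_j|\le10n\lambda4^j$ and $\log n\le n\lambda$, every $b\in\mathcal B_j$ has

$$
\log(n/\pi_b^2)/T\le92\lambda4^j .
$$

Work on the event of Lemma A.1. At the coarsest scale,

$$
\langle h_0r\rangle_i\le\tfrac14\langle vh_0^2\rangle_3+C\lambda\le\tfrac12\langle vh^2\rangle_3+C\lambda,
$$

because $h_0^2\le2h^2+18\lambda$. For $j\ge1$, each $b\in\mathcal B_j$ satisfies $b^2\le4^j\lambda/1600$. Dividing its inequality by $4^j/360$ gives $\langle(h_j-h_{j-1})r\rangle_i\le C\lambda$. Finally, $\|h-h_J\|_\infty\le6\lambda$. Adding these bounds proves (6). ∎

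### A.3 Proof of Theorem 5

For $f\in K$, put $R(f)=\langle fr\rangle_2-\langle vf\hat g\rangle_3$. First-order optimality in (3) gives $R(f)\le R(\hat g)$. On the event (6), therefore,

$$
R(f)\le\langle\hat gr\rangle_2-\langle v\hat g^2\rangle_3\le\Lambda-\tfrac12\langle v\hat g^2\rangle_3
\qquad\text{for all }f\in K.
$$

Since $0\in K$, we obtain

$$
R(f)\le\Lambda,\qquad\langle v\hat g^2\rangle_3\le2\Lambda. \tag{7}
$$

Fix $f\in\mathcal F\cup-\mathcal F$ and write $h=h_{f,\hat g}$. As $\tau$ is uniform and independent of the array,

$$
\mathbb E\big[f(X_{n+1},\hat p)(Y_{n+1}-\hat p)\big]=\mathbb E\big\langle(f+h)(r-v\hat g)\big\rangle_3 .
$$

Exchanging rows 2 and 3 preserves the law of the array and every $q_t$. Hence $\mathbb E\langle fr\rangle_3=\mathbb E\langle fr\rangle_2$, and the last display equals

$$
\mathbb E\big[R(f)+\langle hr\rangle_3-\langle vh\hat g\rangle_3\big]. \tag{8}
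$$

On the event (6), the bounds (5), (7) and $v\le\frac14$ give

$$
\langle hr\rangle_3\le\tfrac1{32}\langle v\hat g^2\rangle_3+\Lambda\le\tfrac{17}{16}\Lambda,
\qquad
|\langle vh\hat g\rangle_3|\le\tfrac14\langle v\hat g^2\rangle_3\le\tfrac12\Lambda .
$$

The integrand in (8) is thus at most $3\Lambda$ on this event, and it is always at most $2$. So (8) is at most $3\Lambda+4/n\le C\lambda\log n$. This holds for both signs of every test. ∎

## B Proofs of the upper bounds

We use the standard volume bound [12]: the unit ball of a normed space of dimension $d$ is covered by at most $(1+4/\gamma)^d$ sets of diameter at most $\gamma$.

### B.1 Theorem 1

A class *shatters $x_1,\dots,x_m$ at margin $\eta$* if there are numbers $b_j$ such that, for each $s\in\{\pm1\}^m$, some member $g_s$ satisfies $s_j(g_s(x_j)-b_j)\ge\eta$ for all $j$. We need the following consequence of [2]; see also [3, Theorem 12.8].

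> There are universal constants $c_0,C_0>0$ with the following property. Let $0<\gamma\le1$. If a class of $[-1,1]$-valued functions on $N$ points shatters at most $m$ points at margin $c_0\gamma$, then it is covered by $\exp\{C_0(1+m)\log^2(2N/\gamma)\}$ sets of supremum-norm diameter at most $\gamma$.

Write $\rho=\rho_n(\mathcal G)$. Since $1\in\mathcal G$, we have $\kappa_1=1$ and $\rho\ge1/n$.

Suppose that $K(\mathcal G)$ shatters $m$ points at a margin $\eta>\rho$. Given coefficients $a$, apply them to $(g_s-g_{-s})/2$ with $s=\operatorname{sign}(a)$. This shows that $\kappa_m\ge\eta$. If $m\ge n$, the same argument on $n$ of the points gives $\rho\ge\kappa_n\ge\eta$, a contradiction. Hence $m<n$, and the definition of $\rho$ yields

$$
m\le n\rho+n\rho^2/\eta^2 . \tag{9}
$$

The class $\mathcal F_k/k$ is 1-Lipschitz in $p$. Every member of its hull has the form $k^{-1}\sum_{j=0}^kg_j(x)p^j$ with $g_j\in K(\mathcal G)$. Thus

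$$
H_n(\mathcal F_k/k,\gamma)\le(k+1)H_n(\mathcal G,\gamma/2).
$$

Set $\lambda=C_1k\rho\log^2n$ for a large universal constant $C_1$. For $\lambda\le\gamma\le2$, the covering result and (9), with $\eta=c_0\gamma/2>\rho$, give

$$
H_n(\mathcal F_k/k,\gamma)\le Ck\,(n\rho+n\rho^2/\gamma^2)\log^2n\le n\lambda(1+\lambda/\gamma^2).
$$

For $\gamma>2$ the entropy is zero. Apply Theorem 5 and multiply by $k$. ∎

### B.2 Theorem 2(a)

For finite $L$, the volume bound gives $H_n(\mathcal F/L,\gamma)\le Cd\log n$ whenever $\gamma\ge1/n$. Theorem 5 with $\lambda=Cd(\log n)/n$ proves the first bound.

For the second, put $\eta=\sqrt{d(\log n)/n}$. We may assume that $\eta\le1/40$. Suppose first that the tests are continuous in $p$. Let $\mathcal B$ be $\eta$ times a $(1/n)$-net of $K(\mathcal F)$ on $S\times[0,1]$, with equal weights and $\log|\mathcal B|\le Cd\log n$. Issue the pilot $q_\tau(X_{n+1})$ without correction. Lemma A.1 gives

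$$
\operatorname{Err}\le3\eta+\frac{Cd\log n}{\eta n}+\frac3n\le C\eta .
$$

For general tests, let $U$ be an independent uniform variable on $[0,1]$, and define $\bar f(x,p)=\mathbb Ef(x,(1-1/n)p+U/n)$. These tests are continuous in $p$ and span at most $d$ dimensions. Compute $\hat p$ for them and issue $(1-1/n)\hat p+U/n$. This adds at most $1/n$ to the error. ∎

### B.3 Theorem 3

The class $\mathcal F_{\rm Lip}(V)$ is convex and symmetric. For $1/n\le\gamma\le2$, take a grid of $[0,1]$ with mesh at most $\gamma/2$. At each grid point, cover the possible functions $f(\cdot,p)$ on $S$ by sets of diameter at most $\gamma/2$. Two tests assigned to the same sets differ by at most $\gamma$ on $S\times[0,1]$. Therefore

$$
H_n(\mathcal F_{\rm Lip}(V),\gamma)\le Cd(\log n)/\gamma .
$$

The right side of (2) is at least $2n\lambda^{3/2}/\gamma$. Theorem 5 thus applies with $\lambda=(Cd(\log n)/n)^{2/3}$. ∎

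## C Proofs of the lower bounds

### C.1 A common family of distributions

Fix $m\le n$ distinct covariates $x_1,\dots,x_m$ and numbers $\theta_j\in[\frac14,\frac34]$. Put $\epsilon=\frac18\sqrt{m/n}$. For $s\in\{\pm1\}^m$, let $P_s$ make $X$ uniform on these covariates, with

$$
P_s(Y=1\mid X=x_j)=\mu_j:=\theta_j+\epsilon s_j .
$$

Draw $s$ uniformly, and then draw the data from $P_s$. Let $I$ be the index of the test covariate and let $\sigma=s_I$. Write $\|u\|=(\mathbb Eu^2)^{1/2}$ in this joint experiment.

**Lemma C.1.** *If $u$ is computed from the calibration data, $X_{n+1}$ and independent randomness, then $\mathbb E[\sigma u]\le\|u\|/2$.*

*Proof.* Condition on $I=j$ and on all signs except $s_j$. Let $Q_\pm$ be the two possible laws of the calibration sample, and let $\bar\sigma$ be the posterior mean of $s_j$. Then

$$
\mathbb E\bar\sigma^2=\frac12\sum\frac{(Q_+-Q_-)^2}{Q_++Q_-}
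\le\sum\big(\sqrt{Q_+}-\sqrt{Q_-}\big)^2
\le\frac nm\cdot\frac{2\epsilon^2}{\theta_j(1-\theta_j)}\le\frac16 .
$$

The second inequality uses subadditivity of squared Hellinger distance over products [11], together with $(\sqrt{\theta+\epsilon}-\sqrt{\theta-\epsilon})^2\le2\epsilon^2/\theta$. Now apply Cauchy–Schwarz to $\mathbb E[\sigma u]=\mathbb E[\bar\sigma u]$. ∎

In what follows, fix a forecaster, let $\Delta$ be its largest error over the laws $P_s$, and put $u=\hat p-\theta_I$. Given $s$ and the forecaster's inputs, $Y_{n+1}-\hat p$ has mean $\epsilon\sigma-u$. We may choose a different test for each $s$ and then average over $s$.

### C.2 Theorem 1

Fix $m\le n$ and $0<\kappa<\kappa_m$. Choose covariates such that $\sup_g|\sum_ja_jg(x_j)|\ge\kappa\|a\|_1$ for all $a$. Comparing support functions shows that the closure of $K(\mathcal G)$ on these points contains $[-\kappa,\kappa]^m$. Set $\theta_j=\frac12$.

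The test $x_j\mapsto\kappa s_j$ and Lemma C.1 give

$$
\Delta\ge\kappa(\epsilon-\mathbb E[\sigma u])\ge\kappa(\epsilon-\|u\|/2).
$$

The tests $p$ and $1$ together give

$$
\tfrac32\Delta\ge\mathbb E[u(u-\epsilon\sigma)]\ge\|u\|^2-\epsilon\|u\|/2 .
$$

If $\|u\|\le\epsilon$, the first inequality yields $\Delta\ge\kappa\epsilon/2$. Otherwise the second yields $\Delta\ge\epsilon^2/3$. In both cases

$$
\Delta\ge\tfrac1{192}\min\{\kappa\sqrt{m/n},\ m/n\}.
$$

Let $\kappa$ increase to $\kappa_m$, and maximize over $m$. ∎

### C.3 Theorem 2(b)

Choose one covariate in each topic, so that $m=d$, and set $\theta_j=\frac12$. Write $w=w_L(\hat p)$, $A=\mathbb E[wu]$ and $z=\|w\|/L$, with $1/\infty=0$. Pointwise,

$$
w^2/L\le wu,\qquad|u-w/L|\le wu .
$$

The test $w_L$ and Lemma C.1 give $A\le\Delta+\epsilon\|w\|/2$. Since $\|w\|\le1$, we have $A\le\Delta+\epsilon/2$. Since $\|w\|^2/L\le A$, we also have $z^2\le\Delta/L+\epsilon z/2$, and so $z\le\epsilon/2+\sqrt{\Delta/L}$.

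The test that equals $s_j$ on topic $j$ now gives

$$
\epsilon\le\Delta+\mathbb E[\sigma u]\le\Delta+A+\frac z2\le2\Delta+\frac{3\epsilon}4+\frac12\sqrt{\frac\Delta L}.
$$

Hence $\Delta\ge\epsilon/16$ or $\Delta\ge L\epsilon^2/16$. Substituting for $\epsilon$ proves the claim. ∎

### C.4 Theorem 3

Let $\ell=\lfloor(n/D)^{1/3}\rfloor$ and $z_j=\frac14+\frac j{2\ell}$ for $1\le j\le\ell$. Use the $m=D\ell$ covariates $(i,z_j)$, with $\theta_{i,j}=z_j$. Then $m\le n/\ell^2$, so $\epsilon\le1/(8\ell)$. Consecutive means within a topic therefore increase by between $1/(4\ell)$ and $3/(4\ell)$.

Let $\psi_i$ be the piecewise linear function with $\psi_i(\mu_{i,j})=z_j$, continued with slope one beyond the outermost knots. Its slopes lie in $[\frac23,2]$, and $|\psi_i(p)-p|\le\epsilon$. Thus

$$
f((i,z),p)=\tfrac12\,(z-\psi_i(p))
$$

belongs to $\mathcal F_{\rm Lip}(V)$. At the covariate $(i,z_j)$ it satisfies $f\cdot(\mu_{i,j}-p)\ge\frac13(\mu_{i,j}-p)^2$. By Lemma C.1,

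$$
\Delta\ge\tfrac13\,\mathbb E(\epsilon\sigma-u)^2\ge\tfrac13\big(\epsilon^2-\epsilon\|u\|+\|u\|^2\big)\ge\frac{\epsilon^2}4=\frac{D\ell}{256n}\ge\frac{(D/n)^{2/3}}{512}. \qquad∎
$$

### C.5 Corollary 4

Use the distributions of Appendix C.3, and let $\beta$ be the largest probability of departing from the filter among them.

In case (i), the identities extend by linearity to $w_\infty$ and to every sign pattern on the topics. Replacing $\tilde Y$ by $Y$ changes each expectation by at most $\beta$. Appendix C.3 therefore applies with $L=\infty$ and $\Delta\le\beta$.

In case (ii), $|q(x_j)-\mu_j|$ is at most the probability of departure given $s$, $q$ and $X_{n+1}=x_j$. Put $u=q(X_{n+1})-\frac12$, and let $u'$ be $u$ clipped to $[-\epsilon,\epsilon]$. Lemma C.1 gives

$$
\beta\ge\mathbb E|\epsilon\sigma-u|\ge\mathbb E|\epsilon\sigma-u'|=\epsilon-\mathbb E[\sigma u']\ge\frac\epsilon2=\frac1{16}\sqrt{\frac dn}. \qquad∎
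$$
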